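# A sharp tracking limit for bearing-scheduled linear observers under unknown excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a linear observer can track a moving target from bearings when no lower bound on the excitation is available at the design stage. We consider all finite-dimensional linear observers, distributed or centralized, whose matrices are twice continuously differentiable functions of the current bearings. For each such observer and each positive bound on the bearing rates, there is a constant $c>0$ with the following property. At every sufficiently small excitation level $\sigma$, the worst-case asymptotic position error for targets with constant velocity and at most unit speed is at least $c/\sigma$. The first-order consensus observer, which models the target as stationary, attains this order. The result holds under spatial excitation for two or more agents, and under persistent excitation for any number of agents. If the gains are only continuous, the error still grows without bound as $\sigma\to0$. For targets whose coordinates obey a common linear differential equation with constant coefficients, exact tracking by such observers at every level of spatial excitation is possible if and only if all solutions of that equation are bounded. Examples show that the restrictions on the gains cannot be dropped.

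## 1. Introduction

A bearing gives no information along the line of sight. Range must therefore be recovered from relative motion, which is described by Persistence of Excitation (PE), or from the angular separation of several agents, which is described by spatial excitation. For a stationary target, a constant gain applied to a projected position error is enough, both for one agent (Deghat et al., 2014) and for a network (Hyeon et al., 2024). Moving targets are commonly handled by Kalman or Riccati observers (Batista et al., 2013; Hamel and Samson, 2017). Their distributed versions exchange matrices as well as estimates (Battistelli et al., 2015).

Jacinto et al. (2026) avoid this cost. Their fixed-gain observer tracks a chain of $M$ integrators while broadcasting only position estimates. Its guarantee changes character between $M=1$ and $M=2$. For $M\ge2$, the spatial excitation must exceed $k_2/k_1^2$, a threshold set by the first two gains, so the gains are chosen with the worst formation in mind. Yet for $M=2$, every choice of positive gains works on every *frozen* formation with nonparallel bearings. It is natural to expect that a better design, with more states or longer messages, would remove the threshold, at least for slowly moving formations.

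Related questions have been studied for feedback systems. Chaillet et al. (2008) stabilize neutrally stable systems with a persistently excited input by a gain that does not depend on the excitation level. For the double integrator their gain does depend on it, and Chitour and Sigalotti (2010) establish limits on the rates that static feedback can attain. For constant networks, Tegling et al. (2023) and Liu et al. (2023) identify obstructions to gains that are independent of the graph. Hansson and Tegling (2025) show that additional messages can overcome such obstructions. Their design also covers time-varying graphs, using relative velocities and derivatives of the Laplacian. These results do not determine what an observer of arbitrary structure can achieve from bearings.

We show that the threshold cannot be removed by any finite-dimensional linear observer whose matrices depend continuously on the current bearings alone. For twice continuously differentiable matrices, and in particular for fixed-gain designs, the best possible order of the worst-case error for constant-velocity targets is $1/\sigma$ as the excitation level $\sigma$ tends to zero. In this regime, velocity states and additional communication improve on the stationary-target observer by at most a constant factor. This remains true under any fixed bound on the bearing rates, however small. It also holds under PE, which Jacinto et al. propose as a direction for future work. Finally, we prove that neutral stability of the target model, whose sufficiency follows from a known passivity argument, is necessary for exact tracking at all levels of spatial excitation.

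The proof starts from a known principle: a marginally unstable switched linear system must be reducible (Barabanov, 1988; Chitour et al., 2012; see Wirth, 2005, for bounded parameter rates). We prove the version that we need using traces. The two further steps are to show that this principle forces the observer to drift when the bearings align, and to sustain the drift with a twisting formation that remains exciting.

Section 2 collects the background, and Section 3 states the problem. Section 4 proves a general result on linear systems scheduled by bearings, which Section 5 applies to target estimation. Section 6 gives a closed-form example, and Section 7 concludes.

## 2. Notation and theoretical background

The Euclidean norm and its induced norm are written $\|\cdot\|$, vertical stacking is written $\operatorname{col}$, and $\mathrm j$ is the imaginary unit. For a unit vector $w\in\mathbb S^2$, let $\Pi_w=I_3-ww^\top$. A *formation* of $N$ bearings is a point $b=(b_1,\dots,b_N)$ of $\mathcal B=(\mathbb S^2)^N$, and
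$$\bar\Pi(b)=\frac1N\sum_{i=1}^N\Pi_{b_i}.$$
We will use the inequality
$$\Pi_w+\Pi_{w'}\succeq(1-|w^\top w'|)I_3,\tag{1}$$
which holds because the largest eigenvalue of $ww^\top+w'w'^\top$ is $1+|w^\top w'|$.

### 2.1 Bearing motions

A *path* is a Lipschitz map from an interval to $\mathcal B$. Its *speed* is $\max_i\operatorname{ess\,sup}\|\dot b_i\|$. Throughout, we fix a speed bound $\nu>0$ and a window length $T\ge0$, with $T>0$ if $N=1$.

**Definition 1.** For $\sigma>0$, the set $\mathcal M(\sigma)$ of *motions with excitation level $\sigma$* consists of the paths on $[0,\infty)$ of speed at most $\nu$ such that
$$\int_0^1\bar\Pi\big(b(t+sT)\big)\,ds\succeq\sigma I_3\qquad\text{for all }t\ge0.$$

This is spatial excitation when $T=0$ and PE when $T>0$.

Given an orthonormal basis $u,u',u''$ of $\mathbb R^3$, define the formations $\beta(\theta,\psi)$ by
$$\beta_i(\theta,\psi)=u\cos\theta+(-1)^i(u'\cos\psi+u''\sin\psi)\sin\theta .$$
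At $\theta=0$ this is the *aligned formation* $b^\circ=(u,\dots,u)$. We also fix a *base formation* $b^*=\beta(\theta_*,0)$, where any $\theta_*\in(0,\pi/4]$ may be used.

**Definition 2.** A *loop* is a path of finite positive duration that starts and ends at $b^*$. It is *exciting* if its speed is at most $\nu$ and

- for $N\ge2$, $\bar\Pi\succ0$ along the entire loop;
- for $N=1$, the bearing is not constant on any interval of positive length.

**Lemma 1.** *Every loop of speed at most $\nu/2$ is a uniform limit of exciting loops of the same duration.*

**PROOF.** See Appendix A.

**Definition 3.** Fix $\omega\in(0,\nu]$, and let $0<\theta\le\theta_*/2$. A *$\theta$-manoeuvre* is a loop with three stages:

1. Follow $\beta(\vartheta,0)$ at speed $\nu$ from $\vartheta=\theta_*$ to $\vartheta=\theta$.
2. Follow $\beta(\theta,\omega t)$ for a positive integer number of full turns, each of duration $2\pi/\omega$.
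3. Retrace the first stage.

**Lemma 2.** *Given $\omega$ and a finite family of exciting loops, there is $\kappa>0$ such that, for all $0<\theta\le\theta_*/2$, every infinite concatenation of these loops and $\theta$-manoeuvres belongs to $\mathcal M(\kappa\theta^2)$.*

**PROOF.** See Appendix B.

### 2.2 Undirected networks

For the distributed observers below, the agents communicate over a connected undirected graph with weights $a_{ij}$ and Laplacian $L$. Let $\lambda_2$ be the smallest positive eigenvalue of $L$. Given a coupling gain $\alpha>0$, set
$$\eta=\frac{\alpha\lambda_2}{\alpha\lambda_2+2},\qquad \bar\lambda=1+\alpha\lambda_{\max}(L).$$
For $N=1$, set $L=0$ and $\eta=\bar\lambda=1$.

**Lemma 3.** *If $0\preceq\Psi_i\preceq I_3$ and $\frac1N\sum_i\Psi_i\succeq\sigma I_3$, then*
$$\operatorname{diag}(\Psi_1,\dots,\Psi_N)+\alpha L\otimes I_3\succeq\eta\sigma I.$$

**PROOF.** See Appendix C.

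## 3. System model and problem formulation

Agent $i$ knows its position $p_i$ and measures the bearing $b_i=(p_{\mathrm T}-p_i)/\|p_{\mathrm T}-p_i\|$ of a target at $p_{\mathrm T}$. It can therefore compute
$$y_i=\Pi_{b_i}p_i=\Pi_{b_i}p_{\mathrm T}.$$
Write $y=\operatorname{col}(y_i)$. Every bearing motion is compatible with every target trajectory: take $p_i=p_{\mathrm T}-r_ib_i$ with distinct constant ranges $r_i>0$.

**Definition 4.** A *bearing-scheduled linear observer* is a finite-dimensional system
$$\dot z=F(b)z+G(b)y,\qquad \hat p=H(b)z+J(b)y,\tag{2}$$
where $\hat p\in\mathbb R^3$ and $F,G,H,J$ are real continuous matrix functions on all of $\mathcal B$. It is *smooth* if $F$ and $G$ are of class $C^2$.

For a distributed observer, $z$ collects the states of all agents, including any relays, and $\hat p$ is the estimate of one chosen agent. There is no restriction on the dimension of $z$ or on the communication pattern.

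For example, the observer of Jacinto et al. (2026) is
$$
\begin{aligned}
\dot{\hat x}_i^{(m)}&=\hat x_i^{(m+1)}+k_{m+1}\delta_i,\qquad m=0,\dots,M-1,\\
\delta_i&=y_i-\Pi_{b_i}\hat p_i-\alpha\sum_j a_{ij}(\hat p_i-\hat p_j),
\end{aligned}\tag{3}
$$
with $\hat p_i=\hat x_i^{(0)}$ and $\hat x_i^{(M)}=0$. Its matrices are polynomial in $b$, so it is smooth.

**Definition 5.** The *worst-case tracking error* of (2) at level $\sigma$ is
$$\Lambda(\sigma)=\sup\ \limsup_{t\to\infty}\|\hat p(t)-p_{\mathrm T}(t)\|\in[0,\infty].$$
The supremum is over the motions in $\mathcal M(\sigma)$, the initial states $z(0)$, and the targets $p_{\mathrm T}(t)=p_0+tv$ with $\|v\|\le1$.

The function $\Lambda$ is nonincreasing. For $T=0$ and any *prescribed* $\sigma_0>0$, the design of Jacinto et al. with $M\ge2$ achieves $\Lambda(\sigma_0)=0$. Our problem is to determine how small $\Lambda(\sigma)$ can be for *one fixed observer* as $\sigma\to0$.

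## 4. Linear systems scheduled by bearings

We will regard the observer and the target together as a system
$$\dot\xi=A(b(t))\xi,\qquad e=C(b(t))\xi,\qquad \xi\in\mathbb C^n,\tag{4}$$
with $A$ and $C$ continuous on $\mathcal B$. Let $\mathcal A$ be the complex matrix algebra generated by $I$ and all the matrices $A(b)$. By the Cayley–Hamilton theorem, $\mathcal A$ contains the inverse of each of its invertible elements. It also contains the spectral projections of its elements, since these are polynomials in those elements.

### 4.1 Stability criteria for slow loops

The first lemma is the reason that no speed bound can protect an observer.

**Lemma 4.** *The transition matrix of (4) along any path belongs to $\mathcal A$. The transition matrices of the loops of speed at most $\nu/2$ span $\mathcal A$, and so do those of the exciting loops.*

**PROOF.** The first statement follows from the Peano–Baker series.

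Let $\mathcal S\subseteq\mathcal A$ be the span of the transition matrices of loops of speed at most $\nu/2$. Loops can be concatenated, so $\mathcal S$ is closed under multiplication.

Fix $b\in\mathcal B$ and a path $\gamma:[0,1]\to\mathcal B$ from $b^*$ to $b$. Traversing $\gamma$ in time $h$ gives the transition matrix $U_1(h)$ of
$$d\xi/ds=hA(\gamma(s))\xi,\qquad 0\le s\le1.$$
This is an entire function of $h$, with $U_1(0)=I$. Define $U_2(h)$ in the same way for the reversed path. For $\tau\ge0$ and all large real $h$,
$$U_2(h)e^{\tau A(b)}U_1(h)\in\mathcal S.$$
Any linear functional that vanishes on $\mathcal S$ therefore vanishes on this product for every $h$, by analyticity. Taking $h=0$ gives $e^{\tau A(b)}\in\mathcal S$. Evaluating and differentiating at $\tau=0$ gives $I,A(b)\in\mathcal S$. Hence $\mathcal S=\mathcal A$.

The last statement follows from Lemma 1, because transition matrices depend continuously on the path and finite-dimensional subspaces are closed. ∎

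**Lemma 5.** *Suppose that the transition matrix of every exciting loop has spectral radius at most one. Then, for every $b\in\mathcal B$, including aligned formations:*

*(i) $A(b)$ has no eigenvalue with positive real part;*

*(ii) if $A(b)\xi=0$ and $\xi=A(b)X\xi$ for some $X\in\mathcal A$, then $\xi=0$.*

**PROOF.** The transition matrix $R$ of an exciting loop satisfies $|\operatorname{tr}R|\le n$. By Lemma 1, this bound extends to all loops of speed at most $\nu/2$.

Let $U_1$ and $U_2$ be transition matrices along fixed paths of speed at most $\nu/2$ from $b^*$ to $b$ and back. For the transition matrix $R$ of any loop with that speed bound,
$$\big|\operatorname{tr}\big(e^{\tau A(b)}U_1RU_2\big)\big|=\big|\operatorname{tr}\big(RU_2e^{\tau A(b)}U_1\big)\big|\le n,\qquad\tau\ge0.$$
By Lemma 4, the matrices $U_1RU_2$ span $U_1\mathcal AU_2=\mathcal A$. Thus
$$\sup_{\tau\ge0}\big|\operatorname{tr}\big(e^{\tau A(b)}Y\big)\big|<\infty\qquad\text{for every }Y\in\mathcal A.\tag{5}$$

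If $Y$ is the spectral projection of $A(b)$ at an eigenvalue $\lambda$, the trace in (5) equals $e^{\lambda\tau}\operatorname{rank}Y$. This proves (i).

For (ii), let $P$ be the spectral projection of $A(b)$ at zero, and put $Z=PA(b)$. For $Y\in\mathcal A$, the function $\operatorname{tr}(e^{\tau A(b)}PY)$ is a polynomial in $\tau$ with linear coefficient $\operatorname{tr}(ZY)$. By (5), this coefficient is zero. In particular, every positive power of $ZX$ has zero trace, so $ZX$ is nilpotent. The hypotheses give $ZX\xi=P\xi=\xi$, and hence $\xi=0$. ∎

We next replace the spectral hypothesis by a condition on the output, so that no assumption on hidden states is needed. Call (4) *output-bounded* if $\limsup_{t\to\infty}\|e(t)\|<\infty$ for every initial state and every motion in $\bigcup_{\sigma>0}\mathcal M(\sigma)$. No uniform bound is required.

The subspace
$$\mathcal W=\{\xi: C(b^*)X\xi=0\text{ for all }X\in\mathcal A\}$$
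is invariant under every $A(b)$. The *reduced system* is the system induced on $\mathbb C^n/\mathcal W$, for which we keep the same symbols. Its state determines $e(t)$ whenever $b(t)=b^*$. By Lemma 4, there are finitely many exciting loops, called *probes*, whose transition matrices $R_1,\dots,R_d$ span $\mathcal A$. Consequently,
$$\|\xi\|_*=\max_{1\le j\le d}\|C(b^*)R_j\xi\|\tag{6}$$
is a norm on the reduced state space.

**Lemma 6.** *If (4) is output-bounded, then its reduced system satisfies the hypothesis of Lemma 5.*

**PROOF.** Suppose that an exciting loop has a reduced transition matrix $R$ with spectral radius greater than one. For every invertible $U$, the sequence $R^kU$ is unbounded. By (6), $\|C(b^*)R_jR^kU\|$ can be made arbitrarily large by choosing $j$ and $k$.

Apply this repeatedly, with $U$ the transition matrix of the motion constructed so far. We obtain an infinite concatenation of the given loop and the probes, with return times $t_l\to\infty$ to $b^*$, whose transition matrix satisfies $\|C(b^*)U(t_l,0)\|\ge l$. By Lemma 2, this motion has a positive excitation level. Some column of $C(b^*)U(t_l,0)$ is unbounded in $l$, which contradicts output-boundedness. ∎

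### 4.2 Drift near an aligned formation

The following theorem is the main tool of the paper.

**Theorem 1.** *Suppose that (4) is output-bounded and that there are vectors $\xi_0,\xi_1$ with*
$$A(b)\xi_1=\xi_0\ \text{ for all }b\in\mathcal B,\qquad A(b^\circ)\xi_0=0,\qquad C(b^\circ)\xi_0\ne0.\tag{7}$$
*Then, for every sufficiently small $\sigma>0$, there is a motion in $\mathcal M(\sigma)$ along which the solution starting at $\xi_1$ satisfies*
$$\limsup_{t\to\infty}\|e(t)\|\ge g(\sigma),$$
*where $g(\sigma)\to\infty$ as $\sigma\to0$. If $A$ is of class $C^2$, one can take $g(\sigma)=c/\sigma$ for some $c>0$.*

**PROOF.** Choose $\theta_*$ small enough that $C(b^*)\xi_0\ne0$, and pass to the reduced system. The image of $\xi_0$ is nonzero, and Lemma 5 applies by Lemma 6. Write $A^\circ=A(b^\circ)$.

*Step 1: drift at the aligned formation.* Consider the affine subspace
$$\mathcal X=\xi_1+\mathcal A\xi_0.$$
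By (7), $A(b)\mathcal X\subseteq\mathcal A\xi_0$ for every $b$. Hence $\mathcal X$ is invariant along every motion.

If $A^\circ(\xi_1+X\xi_0)=0$ for some $X\in\mathcal A$, then $\xi_0=A^\circ(-X)\xi_0$. Since $A^\circ\xi_0=0$ and $\xi_0\ne0$, this contradicts Lemma 5(ii). Thus $A^\circ\mathcal X$ is an affine subspace that misses the origin, and there is a row vector $\ell$ such that
$$\ell A^\circ\xi=1\qquad\text{for all }\xi\in\mathcal X.\tag{8}$$

*Step 2: drift along a twisting formation.* Choose $\omega\in(0,\nu]$ such that $\pm\mathrm j\omega$ are not eigenvalues of $A^\circ$. Suppose first that $A$ is of class $C^2$. At $\theta=0$, the derivative $\partial_\theta\beta(\theta,\psi)$ is linear in $(\cos\psi,\sin\psi)$. Taylor's theorem therefore gives constant matrices $A_\pm$ such that, uniformly in $t$,
$$A(\beta(\theta,\omega t))=A^\circ+\theta\big(A_+e^{\mathrm j\omega t}+A_-e^{-\mathrm j\omega t}\big)+O(\theta^2).$$
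As in classical averaging, we remove the first-order term by a periodic correction:
$$\ell_\theta(t)=\ell+\theta\big(\ell_+e^{\mathrm j\omega t}+\ell_-e^{-\mathrm j\omega t}\big),\qquad \ell_\pm=-\ell A_\pm(A^\circ\pm\mathrm j\omega I)^{-1}.$$
With $\varepsilon(\theta)=\theta^2$, substitution gives
$$\dot\ell_\theta(t)+\ell_\theta(t)A(\beta(\theta,\omega t))=\ell A^\circ+O(\varepsilon(\theta)).\tag{9}$$
If $A$ is only continuous, then (9) holds with $\ell_\theta=\ell$ and
$$\varepsilon(\theta)=\theta^2+\max_\psi\|A(\beta(\theta,\psi))-A^\circ\|,$$
which also tends to zero with $\theta$.

Start twisting from any state in $\mathcal X$, and let $\zeta_k$ be the state after $k$ turns. The transition matrices within one turn are bounded independently of $\theta$. Integrating $\frac d{dt}(\ell_\theta\xi)$ over a turn and using (8) and (9), we get
$$\Big|\ell_\theta(0)(\zeta_{k+1}-\zeta_k)-\frac{2\pi}{\omega}\Big|\le c_1\varepsilon(\theta)\|\zeta_k\|_*,$$
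where $c_1>0$ is independent of $\theta$, $k$ and the starting state. It follows that
$$\|\zeta_k\|_*\ge\frac{\pi}{\omega c_1\varepsilon(\theta)}\qquad\text{for some }k\ge1.\tag{10}$$
Indeed, otherwise the sequence $\zeta_k$ would be bounded, while $\operatorname{Re}(\ell_\theta(0)\zeta_k)$ would increase by at least $\pi/\omega$ at each turn after the first.

*Step 3: construction of the motion.* Suppose that the formation is $b^*$ and the state lies in $\mathcal X$. Perform a $\theta$-manoeuvre with the number of turns given by (10). The return stage lasts at most $\theta_*/\nu$, so the inverse of its transition matrix is bounded independently of $\theta$. Then perform a probe that attains the maximum in (6). At the end of the probe,
$$\|e\|\ge c_2/\varepsilon(\theta),$$
where $c_2>0$ is independent of $\theta$ and of the starting state.

The formation is again $b^*$ and the state is still in $\mathcal X$. Starting from $\xi_1$, we can therefore repeat the construction indefinitely. By Lemma 2, the resulting motion lies in $\mathcal M(\kappa\theta^2)$. Taking $\theta=\sqrt{\sigma/\kappa}$ proves the theorem with $g(\sigma)=c_2/\varepsilon(\sqrt{\sigma/\kappa})$. In the $C^2$ case, this equals $c_2\kappa/\sigma$. ∎

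The twisting is what gives the sharp exponent. The formation stays at a distance of order $\sqrt\sigma$ from alignment, but the first-order effect of this separation averages to zero.

## 5. Limits of target state estimation

### 5.1 The best possible tracking error

**Theorem 2.** *Fix $N\ge1$, $\nu>0$ and $T\ge0$, with $T>0$ if $N=1$.*

*(i) Every bearing-scheduled linear observer satisfies $\Lambda(\sigma)\to\infty$ as $\sigma\to0$.*

*(ii) For every smooth bearing-scheduled linear observer, there are $c,\sigma_0>0$ such that*
$$\Lambda(\sigma)\ge\frac c\sigma\qquad\text{for }0<\sigma\le\sigma_0.$$

*(iii) On a connected undirected graph, observer (3) with $M=1$ and any $k_1,\alpha>0$ satisfies, at every agent and every level $\sigma$,*
$$\Lambda(\sigma)\le\frac{\sqrt N\,(1+k_1\bar\lambda T)^2}{k_1\eta\,\sigma}.$$

**PROOF.** For (i) and (ii), restrict the target to $p_{\mathrm T}=su$, where the scalars $s,v$ obey $\dot s=v$ and $\dot v=0$. Put $f(b)=\operatorname{col}(\Pi_{b_i}u)$, so that $y=f(b)s$ and $f(b^\circ)=0$. The state $\xi=\operatorname{col}(z,s,v)$ and the error $e=\hat p-p_{\mathrm T}$ satisfy (4) with
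$$A(b)=\begin{bmatrix}F(b)&G(b)f(b)&0\\0&0&1\\0&0&0\end{bmatrix},\qquad C(b)=\begin{bmatrix}H(b)&J(b)f(b)-u&0\end{bmatrix}.\tag{11}$$
The vectors $\xi_0=\operatorname{col}(0,1,0)$ and $\xi_1=\operatorname{col}(0,0,1)$ satisfy (7).

If (11) is not output-bounded, take the real or imaginary part of a solution with unbounded output, and scale it so that $|v|\le1$. This gives $\Lambda(\sigma)=\infty$ at some positive level, and hence at every smaller level.

If (11) is output-bounded, apply Theorem 1. The initial state $\xi_1$ corresponds to $z(0)=0$ and $p_{\mathrm T}(t)=tu$, which is admissible in Definition 5. This proves (i) and (ii).

Part (iii) is a standard excitation estimate, given in Appendix D. ∎

**Remark 1.** The constant $c$ must depend on the observer, as (iii) shows when $T=0$ and $k_1$ is large. The order $1/\sigma$ does not. In particular, no observer (2) is input-to-state stable with respect to the $M$-th derivative of the target position, $M\ge2$, at all excitation levels, since that would imply $\Lambda\equiv0$.

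**Remark 2.** The lower bounds also hold if (2) is driven by the full positions $\operatorname{col}(p_i)$, provided the supremum in Definition 5 includes all range histories, possibly unbounded. Choose $r(t)>|s(t)|$. Subtract the response to a target at the origin with ranges $r$ from the response to the target $su$ with ranges $r+s$, using the same bearings. The difference obeys (11) with $f(b)=\operatorname{col}(u-b_i)$, which again vanishes at $b^\circ$. One of the two scenarios has at least half of the resulting asymptotic error.

Observers that contain an exact model of constant-velocity motion fail in a stronger way. Suppose that constant matrices $X_0\ne0$ and $X_1$ satisfy
$$F(b)X_0+G(b)\operatorname{col}(\Pi_{b_i})=0,\qquad F(b)X_1=X_0\qquad\text{for all }b.\tag{12}$$
For constant-velocity targets, the state error $\tilde z=z-X_0p_{\mathrm T}-X_1\dot p_{\mathrm T}$ then obeys $\dot{\tilde z}=F(b)\tilde z$. Observer (3) has this property for every $M\ge2$, with $X_0$ and $X_1$ copying the position and velocity into each agent's state.

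**Corollary 1.** *Suppose that (2) satisfies (12) and that $F(b')$ is invertible for some formation $b'$, for instance because it is Hurwitz. Then, for every $\nu>0$, there is a periodic motion with speed at most $\nu$ and positive excitation level along which the state error has an exponentially growing solution.*

**PROOF.** Choose the unit vector $u$ so that $\xi=X_0u\ne0$. By (12),
$$F(b^\circ)\xi=0,\qquad \xi=F(b^\circ)X_1u=F(b^\circ)F(b')^{-1}\xi.$$
Thus conclusion (ii) of Lemma 5 fails for $A=F$. Some exciting loop therefore has a transition matrix of spectral radius greater than one. Repeat that loop periodically and apply Lemma 2. ∎

### 5.2 Target models that need no excitation threshold

Let $q$ be a real monic polynomial, and consider the model
$$q(d/dt)\,p_{\mathrm T}=0.\tag{13}$$
Call an observer *universal* for (13) if $\hat p-p_{\mathrm T}\to0$ for all solutions of (13), all initial states, and all motions in $\bigcup_{\sigma>0}\mathcal M(\sigma)$.

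**Theorem 3.** *Let $N\ge2$, $T=0$ and $\nu>0$. A universal bearing-scheduled linear observer for (13) exists if and only if $q$ has no root with positive real part and all its roots on the imaginary axis are simple. In that case, there is a universal fixed-gain observer that broadcasts only position estimates and works on every connected undirected graph.*

**PROOF.** *Necessity.* By linearity, a universal observer also tracks complex solutions of (13).

Suppose that $q(\lambda)=0$ with $\operatorname{Re}\lambda>0$. Take $p_{\mathrm T}=su$ with $\dot s=\lambda s$. The state $\operatorname{col}(z,s)$ obeys an output-bounded system (4) with
$$A=\begin{bmatrix}F&Gf\\0&\lambda\end{bmatrix},\qquad C=\begin{bmatrix}H&Jf-u\end{bmatrix}.$$
The vector $\operatorname{col}(0,1)$ is an eigenvector of $A(b^\circ)$ for $\lambda$. For small $\theta_*$, it is not annihilated by $C(b^*)$, so it remains nonzero in the reduced system. This contradicts Lemmas 6 and 5(i).

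Suppose instead that $\lambda$ is a multiple root on the imaginary axis. Then $p_{\mathrm T}=e^{\lambda t}su$ solves (13) whenever $\ddot s=0$. The state $\operatorname{col}(e^{-\lambda t}z,s,\dot s)$ and the output $e^{-\lambda t}(\hat p-p_{\mathrm T})$ obey (11) with $F$ replaced by $F-\lambda I$. This system satisfies (7), and all its outputs tend to zero. This contradicts Theorem 1.

*Sufficiency.* We use the passivity argument for neutrally stable systems, as in Chaillet et al. (2008). If $q$ has no imaginary root, take $\hat p=0$. Otherwise, choose a real skew-symmetric matrix $S$ whose eigenvalues are the imaginary roots of $q$, and a vector $h$ such that $(h^\top,S)$ is observable. Every solution of (13) has the form
$$p_{\mathrm T}=(h^\top\otimes I_3)x+p_{\mathrm s},\qquad \dot x=(S\otimes I_3)x,$$
where $p_{\mathrm s}$ decays exponentially. With $\delta_i$ as in (3) and any $\alpha>0$, use
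$$\dot{\hat x}_i=(S\otimes I_3)\hat x_i+h\otimes\delta_i,\qquad \hat p_i=(h^\top\otimes I_3)\hat x_i.$$

Stack the errors $x-\hat x_i$ by state component to form $\tilde x$. Put
$$\Phi(t)=\operatorname{diag}(\Pi_{b_i(t)})+\alpha L\otimes I_3,\qquad \rho=(h^\top\otimes I)\tilde x,\qquad w=\operatorname{col}(\Pi_{b_i}p_{\mathrm s}).$$
Then $\dot{\tilde x}=(S\otimes I)\tilde x-h\otimes(\Phi\rho+w)$. By Lemma 3,
$$\frac d{dt}\|\tilde x\|^2=-2\rho^\top(\Phi\rho+w)\le-\eta\sigma\|\rho\|^2+\frac{\|w\|^2}{\eta\sigma}.$$
Since $w$ is square integrable, so is $\rho$. Finally,
$$\dot{\tilde x}=\big((S-hh^\top)\otimes I\big)\tilde x+h\otimes(\rho-\Phi\rho-w).$$
The matrix $S-hh^\top$ is Hurwitz, by skew-symmetry and observability, and the input is square integrable. Hence $\tilde x\to0$. ∎

Among the integrator chains $q(\lambda)=\lambda^M$, only $M=1$ admits a universal observer. The damped-velocity model $\lambda(\lambda+a)$ and the constant-turn model $\lambda(\lambda^2+a^2)$ admit one for every $a>0$.

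### 5.3 Role of the assumptions

The restrictions on the gains are essential. Let $N\ge2$ and $T=0$, and define
$$\phi=\det\bar\Pi,\qquad m=\operatorname{adj}(\bar\Pi)\,\frac1N\sum_i\Pi_{b_i}y_i=\phi\,p_{\mathrm T}.$$
This use of the adjugate is familiar from regressor mixing (Aranovskiy et al., 2017). The eigenvalues of $\bar\Pi$ lie in $[0,1]$ and sum to two, so the two largest are at least $1/2$. Thus $\phi\ge\sigma/4$ along motions in $\mathcal M(\sigma)$. The following three observers are centralized.

*Singular gains.* Triangulation, $\hat p=m/\phi$, is exact. Its gain is unbounded near aligned formations.

*Continuous gains that are not smooth.* Consider $\dot{\hat p}=\phi^{-1/4}m-\phi^{3/4}\hat p$. Its input matrix satisfies $GG^\top=\phi^{1/2}\operatorname{adj}(\bar\Pi)/N$, so $G$ extends continuously by zero to $\{\phi=0\}$. This observer has $\Lambda(\sigma)\le(4/\sigma)^{3/4}$. Continuity alone is therefore insufficient for Theorem 2(ii).

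*Gains that use bearing rates.* Consider
$$\hat v=w+\phi m,\qquad \dot w=-\phi^2\hat v-2\dot\phi\,m,\qquad \dot{\hat p}=\hat v+m-\phi\hat p.$$
All its coefficients are polynomial in $(b,\dot b)$. For a target with constant velocity $v$,
$$\dot{\hat v}=\phi^2(v-\hat v),\qquad \dot{\hat p}=\hat v+\phi(p_{\mathrm T}-\hat p),$$
so the asymptotic error is zero at every excitation level. Access to $\dot b$ thus removes the obstruction, however small the bound on $\dot b$ may be.

Riccati observers and adaptive observers also lie outside Definition 4, because their gains depend on past measurements.

## 6. Numerical example

For observer (3) with $M=2$, a destabilizing motion can be written explicitly. On a frozen formation, each eigenvalue $\mu$ of $\Phi$ contributes the polynomial $\lambda^2+k_1\mu\lambda+k_2\mu$. All frozen formations with nonparallel bearings are therefore stable.

Now take two agents joined by an edge of unit weight, with bearings
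$$b_{1,2}(t)=e^{\omega t\Omega}\begin{bmatrix}\cos\theta\\0\\\pm\sin\theta\end{bmatrix},\qquad \Omega=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad 0<\theta\le\frac\pi4.$$
The agents circle the target, one above it and one below it. The spatial excitation level is $\sigma=\sin^2\theta$ at all times.

The errors for which the two agents are mirror images in the horizontal plane form an invariant subspace. In the rotating frame, the dynamics on this subspace are time-invariant, with matrix
$$\begin{bmatrix}-k_1\Phi_0-\omega\Omega&I_3\\-k_2\Phi_0&-\omega\Omega\end{bmatrix},\qquad \Phi_0=\Pi_{b_1(0)}+\operatorname{diag}(0,0,2\alpha).$$
Put $D=1-\sigma+2\alpha$ and $\tilde\sigma=2\alpha\sigma/D<\sigma$. The value of the monic characteristic polynomial at zero is
$$\det\big(\omega^2\Omega^2+(k_2I_3+k_1\omega\Omega)\Phi_0\big)=k_2D\big[(k_2\tilde\sigma-\omega^2)(k_2-\omega^2)+k_1^2\omega^2\tilde\sigma\big].$$
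For $0<\omega^2<k_2$, this value is negative whenever
$$\sigma\le\frac{\omega^2(k_2-\omega^2)}{k_2(k_2-\omega^2)+k_1^2\omega^2}.\tag{14}$$
There is then a positive real eigenvalue, for every $\alpha>0$.

For the gains $k_1=5$ and $k_2=3.5$ used by Jacinto et al., both of the following motions are unstable.

| Rotation rate $\omega$ | Angle between bearings | $\sigma$ | Right side of (14) |
|---|---|---|---|
| $1$ rad/s | $30^\circ$ | $0.0670$ | $0.0741$ |
| $0.1$ rad/s | $6^\circ$ | $0.00274$ | $0.00280$ |

These levels are below $k_2/k_1^2=0.14$, so the example is consistent with their theorem. Corollary 1 shows that every redesign satisfying its hypotheses has an unstable motion of its own.

## 7. Conclusion

Among finite-dimensional linear observers scheduled smoothly by the current bearings, the best order of the worst-case error for constant-velocity targets is $1/\sigma$ as the excitation level tends to zero. The stationary-target observer already attains it. The excitation threshold in higher-order fixed-gain designs is thus unavoidable within this class, whatever the state dimension or the amount of communication. Exact tracking requires a known lower bound on the excitation, or an ingredient outside the class, such as singular gains, bearing rates or gains with memory. It remains open how quickly the speed bound must decrease with $\sigma$ for a single smooth observer to track exactly at every level.

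## Appendix A. Proof of Lemma 1

Let the loop have duration $\tau$, and put $\rho(t)=t(\tau-t)$. For small $w\in\mathbb R^3$, replace its first bearing by
$$b_1^w(t)=\frac{b_1(t)+\rho(t)w}{\|b_1(t)+\rho(t)w\|}.$$
The endpoints are unchanged, and $b_1^w\to b_1$ uniformly as $w\to0$. The speed of $b_1^w$ is at most $(\nu/2+\tau\|w\|)/(1-\tau^2\|w\|)$, which is below $\nu$ for small $w$. It suffices to show that the new loop is exciting for almost every small $w$.

Let $N\ge2$. The first two bearings are not parallel at the endpoints. If they are parallel at an interior time $t$, then
$$w=\frac{s\,b_2(t)-b_1(t)}{\rho(t)}\qquad\text{for some }s\in\mathbb R.$$
Such $w$ lie in the image of a locally Lipschitz map of two variables, which has measure zero in $\mathbb R^3$.

Let $N=1$. If $b_1^w$ is constant on an interval, it takes equal values at two rational interior times $t,t'$ with $\rho(t)\ne\rho(t')$. Then
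$$b_1(t)\times b_1(t')+\big(\rho(t')b_1(t)-\rho(t)b_1(t')\big)\times w=0.$$
The vector in parentheses is nonzero, so this equation confines $w$ to a line. A countable union of lines has measure zero. ∎

## Appendix B. Proof of Lemma 2

Let $N\ge2$. On the given loops, $\bar\Pi$ is uniformly positive definite by compactness. Along a $\theta$-manoeuvre, the angle between the first two bearings lies in $[2\theta,\pi/2]$. By (1), $\bar\Pi\succeq(2/N)\sin^2\theta\,I_3$. These pointwise bounds prove the claim for every $T\ge0$.

Let $N=1$, so that $T>0$. Divide the motion into pieces, each of which is a given loop, a first or third stage of a manoeuvre, or a single turn. Their durations are at least some $\tau_0>0$ independent of $\theta$. A window of length $T$ either contains a whole piece or is covered by two consecutive pieces. It therefore contains an interval of length $\delta=\min(\tau_0,T/2)$ inside one piece.

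On such an interval inside a given loop, or inside the arc $\beta(\vartheta,0)$, $0\le\vartheta\le\theta_*$, traversed at speed $\nu$, the bearing is not constant. The integral of $\Pi_{b_1}$ is therefore positive definite. By compactness, it is uniformly so over all these intervals.

Inside a turn, let $h=\min(\delta/2,1/\omega)$. Then
$$b_1(t)^\top b_1(t+h)=1-(1-\cos\omega h)\sin^2\theta\ge0.$$
Pairing the times $t$ and $t+h$ and applying (1) bounds the integral below by $h(1-\cos\omega h)\sin^2\theta\,I_3$. In every case, the window average is at least a fixed positive multiple of $\theta^2I_3$. ∎

## Appendix C. Proof of Lemma 3

The case $N=1$ is immediate. Otherwise, put $a=\alpha\lambda_2$ and $\Psi=\operatorname{diag}(\Psi_i)$. Decompose $x=\bar x+\tilde x$, where $\bar x$ is the orthogonal projection onto the consensus subspace. Then
$$Q:=x^\top(\Psi+\alpha L\otimes I_3)x\ge\|\Psi^{1/2}x\|^2+a\|\tilde x\|^2.$$
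The hypotheses and the Cauchy–Schwarz inequality give
$$\sigma\|\bar x\|^2\le\|\Psi^{1/2}\bar x\|^2\le\big(\|\Psi^{1/2}x\|+\|\tilde x\|\big)^2\le(1+1/a)Q.$$
Since $\sigma\le1$, we also have $\sigma\|\tilde x\|^2\le Q/a$. Adding the two bounds gives $\sigma\|x\|^2\le Q/\eta$. ∎

## Appendix D. Proof of Theorem 2(iii)

The argument is the classical one for gradient estimators (Anderson, 1977). The error $x=\operatorname{col}(p_{\mathrm T}-\hat p_i)$ satisfies
$$\dot x=-k_1\Phi(t)x+\mathbf 1\otimes v,\qquad 0\preceq\Phi(t)\preceq\bar\lambda I,$$
and the input has norm at most $\sqrt N$. Let $U(t,s)$ be the transition matrix.

If $T=0$, Lemma 3 gives $\|U(t,s)\|\le e^{-k_1\eta\sigma(t-s)}$, and the claim follows by variation of constants.

If $T>0$, Lemma 3 applied to the window averages gives $\int_t^{t+T}\Phi\succeq\eta\sigma TI$. For a solution of the unforced equation, put
$$E=\Big(\int_t^{t+T}x^\top\Phi x\,ds\Big)^{1/2}.$$
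Then $\|x(s)-x(t)\|\le k_1\sqrt{\bar\lambda T}\,E$ on the window. The triangle inequality in $L^2$ yields
$$\sqrt{\eta\sigma T}\,\|x(t)\|\le\Big(\int_t^{t+T}x(t)^\top\Phi(s)x(t)\,ds\Big)^{1/2}\le(1+k_1\bar\lambda T)E.$$
Since $\|x(t+T)\|^2=\|x(t)\|^2-2k_1E^2$, we obtain
$$\|U(t+T,t)\|\le1-\gamma,\qquad \gamma=\frac{k_1\eta\sigma T}{(1+k_1\bar\lambda T)^2}.$$
Also $\|U(t,s)\|\le1$ for $t\ge s$. Hence $U(t,0)\to0$ and $\int_0^t\|U(t,s)\|\,ds\le T/\gamma$. Variation of constants gives $\limsup_{t\to\infty}\|x(t)\|\le\sqrt N\,T/\gamma$, which is the stated bound. ∎
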